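# What a Tracking Cost Reveals in Strongly Monotone Pricing Games, with an Application to Electric Ride-Hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader posts $d$ linear prices, and followers with private utilities and private compact convex action sets play a strongly monotone game. The leader sees one number: the squared distance $J$ between their aggregate response and a target. We determine how much of the response this number reveals. Suppose that prices are unrestricted, play is sufficiently close to equilibrium, and the leader knows the scale of the problem and a bound $\theta$ on the game's asymmetry angle, which is zero for potential games. Given any prices $\bar\pi$ and $\pi^0$, our algorithm uses $d\cdot\mathrm{poly}(1/\epsilon)$ rounds and estimates the response at $\bar\pi$, in normalized units, with mean squared error at most
$$\sin^2\theta\,J(\bar\pi)+\cos^2\theta\,J(\pi^0)+\epsilon .$$
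For $d\ge3$, both terms are optimal in the worst case, including their constants, and so is the linear dependence on $d$. For any known smooth strongly convex tracking cost, one price of sufficiently small cost gives squared error $\mathcal O(\sin^2\theta+\epsilon)$ with probability $0.9$. In a ride-hailing market, $\sin^2\theta$ can be taken to be an index of market concentration.

## I. Introduction

Authorities use tolls and electricity prices to influence firms whose objectives they do not know. Most methods for learning such prices observe what the firms do. Bhaskar et al. [2] query equilibrium flows, Roth et al. [3] query purchased bundles, and recent work on incentive design and game identification uses the agents' actions or individual costs [4], [5]. Competing ride-hailing companies, however, have good reasons to withhold these data.

Maddux et al. [1] therefore study a leader who observes only the societal cost of an approximate equilibrium. They prove a regret bound when this cost lies in a reproducing kernel Hilbert space. Their main example is the squared distance between the distribution of vehicles and a target. Maheshwari et al. [6] find stationary points under similar feedback. These works leave open a basic question about the feedback model: how much of the followers' response does the cost actually hide? The answer tells the leader what it loses by not observing actions, and tells the followers what they protect by withholding them.

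The closest earlier results come from convex analysis. Boulmezaoud, Cieutat and Daniilidis [7] proved that a $C^2$ convex function that is bounded below is determined, up to a constant, by the norm of its gradient. Nonsmooth, stable and unbounded versions followed [8]–[10]. All of these concern gradients or subgradients. The response of a game need not be a gradient field, and then exact determination fails. To our knowledge, what replaces it was not known.

We answer the question for tracking costs in strongly monotone games with linear, unrestricted prices. The leader needs bounds on the scale and asymmetry of the game, and the followers must equilibrate to inverse-polynomial accuracy. We make three contributions.

- **The exact error.** For the quadratic cost, we attain the bound in the abstract in $\mathcal O(d\epsilon^{-13})$ rounds (Theorem 1). We need neither a potential nor a differentiable response. Theorem 2 gives matching lower bounds on the error and on the dependence on $d$.
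- **General costs.** Given a price of sufficiently small cost, the same algorithm attains squared error $\mathcal O(\sin^2\theta+\epsilon)$ with probability $0.9$ for every known strongly convex tracking cost with bounded, Lipschitz Hessian. The constant depends on the cost (Theorem 3).
- **Applications.** In a nearly potential game, a leader who has nearly met one target can approximately meet other attainable targets without feedback about them. In ride-hailing, we bound the asymmetry by the dispersion of market shares.

The algorithm optimizes over paths of prices. Its objective has the form of De Giorgi's energy-dissipation functional [11], whose stationarity equation, for the quadratic cost, is the second-order system of [7]. Our main tools are Lyapunov functions for this equation that remain valid without a potential and without a quadratic cost.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $Df$ for a Jacobian. The Euclidean and operator norms are $\|\cdot\|$, and the $L^2$ norm is $\|\cdot\|_2$. The projection onto the centered ball of radius $R$ is $\mathrm{Proj}_R$. The symmetric and skew-symmetric parts of $H$ are $H^{\rm s}$ and $H^{\rm a}$.

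## II. Problem setup

The leader chooses $\pi\in\mathbb R^d$. Follower $i\in[N]$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ and receives
$$U_i(x;\pi)=u_i(x)-\pi^\top B_ix_i .$$
Let $\mathcal X=\prod_i\mathcal X_i$, $B=[B_1\cdots B_N]$ and $v(x)=(-\nabla_{x_i}u_i(x))_{i\in[N]}$.

### A. Lower-level game

**Assumption 1.** Each $\mathcal X_i$ is non-empty, compact and convex. The map $v$ is continuously differentiable near $\mathcal X$ and $\alpha$-strongly monotone on $\mathcal X$, with $\alpha>0$.

The game then has a unique Nash equilibrium $x^*(\pi)$, characterized by [14]
$$\langle v(x^*(\pi))+B^\top\pi,\;x-x^*(\pi)\rangle\ge0\qquad\forall x\in\mathcal X. \tag{1}$$

We measure asymmetry through the classical notion of angle-boundedness [15]. Fix $\theta\in[0,\pi/2)$, and write $\kappa=\cos\theta$ and $\chi=\tan\theta$.

**Definition 1.** A square matrix $H$ belongs to $\mathcal C_\theta$ if, for all $a,b$,
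$$2\kappa\,a^\top Hb\le a^\top Ha+b^\top Hb. \tag{2}$$

The set $\mathcal C_\theta$ is a closed convex cone. It is invariant under transposition and contains all symmetric positive semidefinite matrices. Setting $b=0$ shows that its members satisfy $H^{\rm s}\succeq0$.

If $H^{\rm s}\succ0$, let $K_H=(H^{\rm s})^{-1/2}H^{\rm a}(H^{\rm s})^{-1/2}$. Then (2) says that $\kappa\|I+K_H\|\le1$. Since $\|I+K_H\|^2=1+\|K_H\|^2$, this is equivalent to $\|K_H\|\le\chi$. Applying this to $H+tI$ and letting $t\downarrow0$, we obtain for every $H\in\mathcal C_\theta$
$$|a^\top H^{\rm a}b|\le\chi\sqrt{(a^\top Ha)(b^\top Hb)}. \tag{3}$$

**Assumption 2.** The leader knows an angle $\theta$ such that, for every $\pi$, the matrix $Dv(x^*(\pi))$ satisfies (2) for all $a,b$ in the span of $\mathcal X-\mathcal X$.

Such an angle always exists under Assumption 1: unless $\mathcal X$ is a single point, one can take $\kappa=\alpha/\max_{\mathcal X}\|Dv\|$. Exact potential games have $\theta=0$.

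### B. Stackelberg game

Given a target $\xi\in\mathbb R^d$, the leader's residual and cost are
$$g(\pi)=\xi-Bx^*(\pi),\qquad J(\pi)=\phi(g(\pi)).$$

**Assumption 3.** The leader knows $\phi\in C^2(\mathbb R^d)$. It satisfies $\phi(0)=0$, $\nabla\phi(0)=0$ and $\beta^{-1}I\preceq\nabla^2\phi\preceq\beta I$, and $\nabla^2\phi$ is $\beta$-Lipschitz.

Our main case is the *quadratic cost* $\phi(z)=\|z\|^2$, with $\beta=2$.

The leader is given a price $\bar\pi$ and wants to estimate $g(\bar\pi)$, or equivalently the aggregate response $Bx^*(\bar\pi)$. It also holds an arbitrary reference price $\pi^0$, for instance the best price found by an earlier learning algorithm. We choose units so that
$$\max_{x\in\mathcal X}\|\xi-Bx\|\le1,\qquad\|B\|^2\le\alpha,\qquad\|\bar\pi-\pi^0\|\le1. \tag{4}$$

This requires only known bounds $L\ge\|B\|^2/\alpha$ and $\Lambda\ge\max\{\max_{\mathcal X}\|\xi-Bx\|,\,L\|\bar\pi-\pi^0\|\}$. Indeed, replace $(B,\xi,\pi,u_i,\phi)$ by
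$$\big(B/\Lambda,\ \xi/\Lambda,\ L\pi/\Lambda,\ Lu_i/\Lambda^2,\ \phi(\Lambda\,\cdot)/\Lambda^2\big).$$
The angle is unchanged, and a squared error $\epsilon$ corresponds to $\epsilon\Lambda^2$ in the original units. From now on, $\beta$ refers to the rescaled cost. The letter $C$ denotes constants that depend only on $\beta$ and may change from line to line.

## III. Motivating example: Ride-hailing markets

In the market of [1], company $i$ places $x_{i,m}\ge0$ vehicles in district $m\in[d]$, subject to capacity limits and a fleet size $M_i$. It pays $\pi^\top x_i$ for charging and earns
$$u_i(x)=\sum_{m=1}^dW_ms_{i,m},\qquad s_{i,m}=\frac{x_{i,m}}{Z_m},\qquad Z_m=\Delta_m+\sum_jx_{j,m}, \tag{5}$$
where $W_m,\Delta_m>0$. Thus $s_{i,m}$ is its market share.

Let $\xi^*$ be the desired distribution and $\bar M=\sum_iM_i$. We take $B_i=I$, $\xi=\bar M\xi^*$ and the quadratic cost. When the fleets are fully deployed, $J/\bar M^2$ is the cost used in [1]. When vehicles are idle, [1] divides by the number of active vehicles instead of $\bar M$, and we do not cover that variant.

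A value of $J$ locates the allocation only on a sphere around the target. It does not say which districts are underserved. Section V shows how much of this information the authority can recover by varying prices.

## IV. Learning the followers' response

As in [1], the followers' learning process is a black box.

**Assumption 4.** In each round, the leader posts any $\pi\in\mathbb R^d$ and observes only $\tilde J=\phi(\xi-B\tilde x)$, where $\tilde x\in\mathcal X$. Conditionally on the past, including the leader's random choices so far, $\mathbb E\|B\tilde x-Bx^*(\pi)\|^2\le\nu^2$.

We first show that the asymmetry bound passes from the game to its response, whatever constraints are active.

**Lemma 1.** Under Assumptions 1–2 and (4),
$$\langle g(\pi)-g(\pi'),\pi-\pi'\rangle\ge\|g(\pi)-g(\pi')\|^2. \tag{6}$$
In particular, $g$ is $1$-Lipschitz. Moreover, $Dg\in\mathcal C_\theta$ almost everywhere.

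*Proof.* Adding (1) at $\pi$ and $\pi'$ gives
$$\alpha\|x^*(\pi)-x^*(\pi')\|^2\le\langle g(\pi)-g(\pi'),\pi-\pi'\rangle .$$
This proves (6) and shows that $x^*$ is Lipschitz. So is $\mu(\pi)=-v(x^*(\pi))-B^\top\pi$.

By (1), the function $\pi'\mapsto\mu(\pi)^\top x^*(\pi')$ is maximized at $\pi'=\pi$. Hence $\mu^\top\partial_kx^*=0$ almost everywhere, for every $k$. In the sense of distributions,
$$\partial_j(\mu^\top\partial_kx^*)-\partial_k(\mu^\top\partial_jx^*)=\partial_j\mu^\top\partial_kx^*-\partial_k\mu^\top\partial_jx^* .$$
Indeed, this holds for mollifications of $x^*$, whose first derivatives converge in $L^1_{\rm loc}$, and $\mu$ and $D\mu$ are locally bounded. The left side vanishes, so $(D\mu)^\top Dx^*$ is symmetric almost everywhere. It is positive semidefinite, because (1) gives $\langle\mu(\pi)-\mu(\pi'),x^*(\pi)-x^*(\pi')\rangle\ge0$.

Finally, $B^\top=-Dv\,Dx^*-D\mu$, and therefore
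$$Dg=-B\,Dx^*=(Dx^*)^\top(Dv)^\top Dx^*+(D\mu)^\top Dx^* .$$
The columns of $Dx^*$ lie in the span of $\mathcal X-\mathcal X$, so both terms belong to $\mathcal C_\theta$. ∎

Fix an integer $\tau\ge1$ and set $\rho=\tau^{-2}$. Let $J_\rho$ and $g_\rho$ be the averages of $J$ and $g$ over balls of radius $\rho$. Since $J$ is $\beta$-Lipschitz and $g$ is $1$-Lipschitz, both averages are $C^1$, and their derivatives are the averages of the almost-everywhere derivatives. Thus $Dg_\rho\in\mathcal C_\theta$ and $\|Dg_\rho\|\le1$. Averaging $\nabla J=(Dg)^\top\nabla\phi(g)$ gives, for all $\pi$ and $z$,
$$\|\nabla J_\rho(\pi)-Dg_\rho(\pi)^\top\nabla\phi(z)\|\le\beta\big(\rho+\|g(\pi)-z\|\big). \tag{7}$$

Divide $[0,\tau]$ into intervals of length $\tau^{-2}$. Let $\mathcal P\subset L^2([0,\tau];\mathbb R^d)$ consist of the functions that are constant on each interval, and let $P$ be the orthogonal projection onto $\mathcal P$. Each $p\in\mathcal P$ defines a price path and its *action*:
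$$\gamma_p(s)=\bar\pi-\int_0^sp(t)\,dt,\qquad A(p)=\int_0^\tau\big[\phi^*(p(s))+J_\rho(\gamma_p(s))\big]ds .$$
Here $\phi^*$ is the convex conjugate. It satisfies $\phi^*(0)=0$, $\nabla\phi^*=(\nabla\phi)^{-1}$ and $\beta^{-1}I\preceq\nabla^2\phi^*\preceq\beta I$. The action is non-negative but need not be convex. Its gradient on $\mathcal P$ is
$$\nabla A(p)=\nabla\phi^*(p)-P\lambda_p,\qquad\lambda_p(s)=\int_s^\tau\nabla J_\rho(\gamma_p(t))\,dt. \tag{8}$$

The leader estimates $\nabla A(y)$ in two rounds. It draws $s$ uniformly from $[0,\tau]$ and $\omega$ uniformly from the unit sphere, posts $\gamma_y(s)\pm\rho\omega$, observes $\tilde J^\pm$, and forms
$$G(y)=\nabla\phi^*(y)-\frac{\tau d}{2\rho}(\tilde J^+-\tilde J^-)\,P(\omega\mathbb I_{[0,s]}), \tag{9}$$
where $\mathbb I$ denotes an indicator function.

### A. Algorithm and analysis

The algorithm starts with a path that moves to $\pi^0$ and stays there. It makes the path approximately stationary and then reads the response from its initial velocity. The optimization step is a variant of the online-to-nonconvex conversion of [12], [13].

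**Algorithm 1**

1. Set $r=\tau^{-5/2}$, $n=\tau^5$, $\ell=d\tau^8$, $\eta=(\ell d\tau^3)^{-1/2}$, $R=\beta^2\tau^{3/2}$ and $p^1=(\bar\pi-\pi^0)\mathbb I_{[0,1]}$.
2. For $k=1,\dots,n$:
   - Set $w_1=0\in\mathcal P$.
   - For $j=1,\dots,\ell$, draw $t_j$ uniformly from $[0,1]$, and set $y_j=p^k-rt_jw_j$ and $w_{j+1}=\mathrm{Proj}_1(w_j+\eta G(y_j))$.
   - Draw $j$ uniformly from $[\ell]$ and set $p^{k+1}=\mathrm{Proj}_R(p^k-rw_j)$.
3. Draw $k$ uniformly from $[n]$. Set $p=p^k$ and $\hat\lambda=\tau\int_0^{1/\tau}\nabla\phi^*(p(s))\,ds$.
4. Return $\hat g=\mathrm{Proj}_1(\kappa\hat\lambda)$.

**Theorem 1.** Let Assumptions 1–4 and (4) hold with the quadratic cost and $\nu\le1/(d\tau^6)$. Algorithm 1 uses $2d\tau^{13}$ rounds, and
$$\mathbb E\|\hat g-g(\bar\pi)\|^2\le\sin^2\theta\,J(\bar\pi)+\cos^2\theta\,J(\pi^0)+\frac C\tau,$$
where $C$ is an absolute constant.

The trivial estimate $\hat g=0$ has squared error $J(\bar\pi)$. Theorem 1 improves on it by $\cos^2\theta\,(J(\bar\pi)-J(\pi^0))$, up to $C/\tau$. Thus any reduction in cost that the leader achieves, by whatever method, can be converted into knowledge of the response at the rate $\cos^2\theta$.

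Taking $\tau=\lceil C/\epsilon\rceil$ gives $\mathcal O(d\epsilon^{-13})$ rounds. We have not optimized the exponent. If the followers' mean squared error after $K$ inner iterations is $\mathcal O(K^{-c})$ uniformly in the price, then $K=\mathrm{poly}(d,1/\epsilon)$ suffices.

The proof uses two lemmas. Both hold for every $\phi$ in Assumption 3, under the remaining hypotheses of the theorem. For the iteration selected in Step 3, with points $y_1,\dots,y_\ell$, define
$$\zeta=\Big\|\frac1\ell\sum_j\nabla A(y_j)\Big\|_2,\qquad\delta=\sqrt\tau\,\zeta+\frac1\tau .$$

**Lemma 2.** We have $\mathbb EA(p)\le\tau J(\pi^0)+C$ and $\mathbb E\delta\le C/\tau$.

*Proof.* Let $G^\circ$ be (9) computed with exact values of $J$. For fixed $\pi$, put
$$f(\omega)=\frac{J(\pi+\rho\omega)-J(\pi-\rho\omega)}{2\rho}.$$
The divergence theorem gives $d\,\mathbb E[f(\omega)\omega]=\nabla J_\rho(\pi)$ [16]. Hence $G^\circ(y)$ is conditionally unbiased for $\nabla A(y)$.

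The function $f$ is odd and $\beta$-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbb Ef^2\le\beta^2/(d-1)\le2\beta^2/d$ (cf. [17]), and the last bound is immediate for $d=1$. Using $\|y_j\|_2\le R+r$ and Assumption 4, we obtain
$$\mathbb E\|G^\circ(y_j)\|_2^2\le Cd\tau^3,\qquad\mathbb E\|G(y_j)-G^\circ(y_j)\|_2^2\le\beta^2d^2\tau^7\nu^2\le Cr^2. \tag{10}$$

Fix an iteration $k$, write $G_j=G(y_j)$, and let $\zeta_k$ be its value of $\zeta$. The regret bound for projected online gradient ascent on the unit ball [18] reads
$$\Big\|\sum_jG_j\Big\|_2\le\sum_j\langle G_j,w_j\rangle+\frac1{2\eta}+\frac\eta2\sum_j\|G_j\|_2^2 .$$
Divide by $\ell$ and take expectations. The terms $G^\circ(y_j)-\nabla A(y_j)$ are martingale differences, and $\sqrt{d\tau^3/\ell}=r$. Thus (10) yields
$$\mathbb E\zeta_k\le\frac1\ell\sum_j\mathbb E\langle\nabla A(y_j),w_j\rangle+Cr .$$
The average of $r\langle\nabla A(y_j),w_j\rangle$ over $t_j$ is $A(p^k)-A(p^k-rw_j)$.

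Next, $\mathrm{Proj}_R$ does not increase $A$. Indeed, for $\|y\|_2\ge R$, (8) gives
$$\langle\nabla A(y),y\rangle\ge\beta^{-1}\|y\|_2^2-\beta\tau^{3/2}\|y\|_2\ge0 .$$
It follows that
$$r\,\mathbb E\zeta_k\le\mathbb EA(p^k)-\mathbb EA(p^{k+1})+Cr^2 .$$
We have $nr^2=1$ and $A(p^1)\le\tau J(\pi^0)+C$. Summing over initial iterations gives $\mathbb EA(p^k)\le\tau J(\pi^0)+C$ for every $k$. Summing over all iterations and using $A\ge0$ gives $\mathbb E\zeta\le C\tau/(nr)=C\tau^{-3/2}$. ∎

**Lemma 3.** For every run, there are Lipschitz curves $z,\lambda:[0,\tau]\to\mathbb R^d$ and matrices $H(s)\in\mathcal C_\theta$ with $\|H(s)\|\le1$ such that, almost everywhere,
$$\dot z=-H\nabla\phi(\lambda)+e_z,\qquad\dot\lambda=-H^\top\nabla\phi(z)+e_\lambda . \tag{11}$$
Writing $e(s)=\|e_z(s)\|+\|e_\lambda(s)\|$, we have:

1. $\|z(s)\|\le1$, $\lambda(\tau)=0$, and $\lambda$ is $\beta$-Lipschitz.
2. $\|e\|_2\le C\delta/\sqrt\tau$.
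3. $\int_0^\tau\phi(z)\le A(p)+C/\tau$ and $\|\lambda\|_2\le C(\sqrt{A(p)}+\delta)$.
4. $\|z(0)-g(\bar\pi)\|+\|\lambda(0)-\hat\lambda\|\le C\delta$.

*Proof.* Define
$$z=\frac1\ell\sum_jg_\rho(\gamma_{y_j}),\qquad\lambda=\frac1\ell\sum_j\lambda_{y_j},\qquad H=\frac1\ell\sum_jDg_\rho(\gamma_{y_j}),$$
and let (11) define $e_z$ and $e_\lambda$. Item 1 and the properties of $H$ are immediate.

Since $\|y_j-p\|_2\le r$, the paths $\gamma_{y_j}$ stay within $r\sqrt\tau=\rho$ of $\gamma_p$. Therefore $g(\gamma_p)$ and all $g(\gamma_{y_j})$ stay within $3\rho$ of $z$. This gives the bound on $z(0)$. It also gives $|\phi(z)-J_\rho(\gamma_p)|\le C\rho$, and hence the first part of item 3. By (7), $\|e_\lambda\|_2\le C\rho\sqrt\tau=C\tau^{-3/2}$.

Since $\lambda$ is $\beta$-Lipschitz, $\|\lambda-P\lambda\|_2\le\beta\tau^{-3/2}$. Averaging (8) over the $y_j$ then gives
$$\|\nabla\phi^*(p)-\lambda\|_2\le\beta r+\zeta+\beta\tau^{-3/2}\le C\delta/\sqrt\tau. \tag{12}$$
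Consequently, $\|y_j-\nabla\phi(\lambda)\|_2\le C\delta/\sqrt\tau$ for all $j$. As $\dot z=-\ell^{-1}\sum_jDg_\rho(\gamma_{y_j})y_j$, item 2 follows.

Combining (12) with $\|p\|_2^2\le2\beta A(p)$ completes item 3. Finally, (12) and the Cauchy–Schwarz inequality on $[0,1/\tau]$ give $\|\hat\lambda-\lambda(0)\|\le C\delta+\beta/\tau$, which completes item 4. ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to show that every run satisfies
$$\|\hat g-g(\bar\pi)\|^2\le(1-\kappa^2)J(\bar\pi)+\kappa^2A(p)/\tau+C\delta. \tag{13}$$
The left side is at most $4$, so we may assume $\delta\le1$ and $\kappa^2A(p)\le4\tau$. Then $\kappa\|\lambda\|_2\le C\sqrt\tau$ by Lemma 3.

Define
$$\Phi=\|z-\kappa\lambda\|^2-(1-\kappa^2)\|z\|^2,\qquad\mathcal E=\kappa^2\big(\|z\|^2-\|\lambda\|^2\big).$$
For the quadratic cost, (11) reads $\dot z=-2H\lambda+e_z$ and $\dot\lambda=-2H^\top z+e_\lambda$. Differentiating gives
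$$\dot\Phi=4\kappa\big(z^\top Hz+\lambda^\top H\lambda-2\kappa z^\top H\lambda\big)+E_1,\qquad\dot{\mathcal E}=E_2,$$
where $|E_1|+|E_2|\le C(1+\kappa\|\lambda\|)e$. The bracket is non-negative by (2). By the Cauchy–Schwarz inequality, $\int_0^\tau(|E_1|+|E_2|)\le C\delta$.

Thus $\Phi$ is almost non-decreasing and $\mathcal E$ is almost constant. They agree at $\tau$, because $\lambda(\tau)=0$. Hence, for every $s$,
$$\Phi(0)\le\mathcal E(\tau)+C\delta\le\mathcal E(s)+C\delta\le\kappa^2\|z(s)\|^2+C\delta .$$
Averaging over $s$ and using item 3 of Lemma 3 gives
$$\|z(0)-\kappa\lambda(0)\|^2\le(1-\kappa^2)\|z(0)\|^2+\kappa^2A(p)/\tau+C\delta .$$
Both sides are bounded by $C$. By item 4, replacing $z(0)$ by $g(\bar\pi)$ and $\lambda(0)$ by $\hat\lambda$ therefore costs at most $C\delta$. Projection onto the unit ball does not increase the distance to $g(\bar\pi)$, so (13) follows. ∎

For $\theta=0$, the monotonicity of $\Phi$ along exact solutions is the argument of [7, Proposition 3.5]. For $\theta>0$, there need not be a potential, and the stationary path need not follow $-g$. The proof shows that its initial velocity still carries information about $g(\bar\pi)$. We show next that no method extracts more in the worst case.

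### B. Lower bounds

**Theorem 2.** Consider the quadratic cost with exact feedback and $d\ge3$. Fix $\theta$ and $0\le J^0\le\bar J\le\kappa^2/2$, and put
$$\mathcal R=\sin^2\theta\,\bar J+\cos^2\theta\,J^0 .$$
All games below satisfy Assumptions 1–2 and (4), and algorithms may be randomized.

1. There are two games with the same cost on all of $\mathbb R^d$, with $J(\bar\pi)=\bar J$ and $J(\pi^0)=J^0$, such that every estimator of $g(\bar\pi)$ has mean squared error at least $\mathcal R$ on one of them.
2. There is a family of games with $J(\bar\pi)=\bar J$, $J(\pi^0)=J^0$, known action sets and $\min J=0$, on which every $T$-round algorithm has worst-case mean squared error at least $\mathcal R-4T\exp(-3(d-2)/8)$.
3. There is a family with $\theta=0$ and $J(\pi^0)=0$ on which every $T$-round algorithm has worst-case mean squared error at least $\frac1{16}\big(1-\frac T{d-1}\big)$.

The restriction $\bar J\le\kappa^2/2$ is met by any given costs once the unit $\Lambda$ is large enough. Part 2 shows that knowing the target is attainable cannot replace holding a good reference price.

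*Proof.* Let $\Omega$ be the planar rotation by a right angle, and let $\sigma\in\{-1,1\}$. Followers $1$ and $2$ act in the centered disc of radius $1/2$, with
$$u_i=-\tfrac12\|x_i\|^2-\sigma\chi\,x_i^\top\Omega x_{3-i}.$$
Follower $3$ acts in a subset of $\mathbb R^{d-2}$ specified below, with $u_3=-\frac12\|x_3-2h\|^2$ and $\|h\|^2=J^0$. Set $\xi=0$ and $Bx=((x_1+x_2)/\sqrt2,\,x_3)$.

The symmetric part of $Dv$ is $I$, and its skew part has norm $\chi$. Thus Assumption 2 holds and $\alpha=\|B\|=1$. We will have $\|x_3\|^2\le J^0\le1/2$, so $\|Bx\|\le1$.

Write $\pi=(\pi',\pi'')\in\mathbb R^2\times\mathbb R^{d-2}$. By symmetry and uniqueness, $x_1^*=x_2^*=y/\sqrt2$, where $y$ solves the variational inequality for $(I+\sigma\chi\Omega)y+\pi'$ on the disc of radius $1/\sqrt2$. Rotations commute with $\Omega$, and reflections conjugate it to $-\Omega$. Hence $\|y\|$ depends only on $\|\pi'\|$, and not on $\sigma$.

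Take $\pi^0=0$ and $\bar\pi=(\bar\pi',0)$ with $\kappa^2\|\bar\pi'\|^2=\bar J-J^0$, so that $\|\bar\pi\|\le1$. At $\bar\pi$, the unconstrained solution is feasible:
$$y=-\kappa^2\bar\pi'+\sigma\kappa^2\chi\Omega\bar\pi',\qquad\|y\|^2=\bar J-J^0 .$$
The term containing $\sigma$ has squared norm $\sin^2\theta\,(\bar J-J^0)=\mathcal R-J^0$.

*Part 1.* Fix $h_0$ with $\|h_0\|^2=J^0$, and take $h=\sigma h_0$ and $\mathcal X_3=\{h\}$. The two signs give the same cost function, but their residuals at $\bar\pi$ are $2\sqrt{\mathcal R}$ apart. The average of the squared distances from any point to these two residuals is at least $\mathcal R$.

*Part 2.* If $J^0=0$, use part 1. Otherwise, let $\mathcal X_3$ be the centered ball of radius $\sqrt{J^0}$. Draw $h$ uniformly from its boundary, and draw $\sigma$ uniformly and independently. Follower $3$ plays the projection of $2h-\pi''$ onto $\mathcal X_3$ and contributes $\min\{J^0,\|2h-\pi''\|^2\}$ to the cost. Thus $J(0,2h)=0$. At $\bar\pi$ it plays $h$, so $g(\bar\pi)$ has total variance $\mathcal R$.

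For a fixed price, this contribution differs from $J^0$ only if $h^\top\pi''>\frac{\sqrt3}2\|h\|\|\pi''\|$. A cap $\{\omega_1\ge t\}$ of the unit sphere in $\mathbb R^k$ has measure at most $\exp(-kt^2/2)$ [19]. The event therefore has probability at most $\exp(-3(d-2)/8)$.

We may assume that the algorithm's output lies in the unit ball. Run it with the third contribution replaced by the constant $J^0$. This run is independent of $(\sigma,h)$, so its mean squared error is at least $\mathcal R$. It differs from the true run with probability at most $T\exp(-3(d-2)/8)$. Squared errors are at most $4$, which proves the claim.

*Part 3.* Take one follower on the unit ball, with $B=I$, $\xi=0$ and $\pi^0=0$. Let $\bar\pi$ be a unit vector, and set
$$u(x)=-\tfrac12\big(\|x\|^2+(h^\top x)^2\big),\qquad h=(\bar\pi+\omega)/\sqrt2,$$
where $\omega$ is uniform on the unit sphere of $\bar\pi^\perp$. Then $J(0)=0$ and $g(\bar\pi)=(3\bar\pi-\omega)/4$.

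By orthogonal invariance, $J(\pi)$ is a fixed function of $\|\pi\|$ and $h^\top\pi$. Each round thus reveals at most one linear measurement of $\omega$, which we disclose. Given the measurements, the unmeasured component of $\omega$ is uniform on a sphere in the unmeasured subspace. If that subspace has dimension $k$, a new linearly independent measurement multiplies the expected squared radius by $1-1/k$. After $T\le d-1$ rounds, the expected conditional variance of $\omega$ is therefore at least $1-T/(d-1)$. Dividing by $16$ gives the claim. ∎

### C. General tracking costs

For a non-quadratic cost, $\Phi$ need not be monotone, even in a potential game. We compensate for its possible decrease by the dissipation along the path.

**Theorem 3.** Let Assumptions 1–4 and (4) hold, let $\epsilon\in(0,1)$, and suppose that $J(\pi^0)\le\epsilon^{8/7}$. Set $\tau=\lceil\epsilon^{-8/7}\rceil$ and assume $\nu\le1/(d\tau^6)$. Algorithm 1 uses $\mathcal O(d\epsilon^{-15})$ rounds and, with probability at least $0.9$,
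$$\|\hat g-g(\bar\pi)\|^2\le C(\sin^2\theta+\epsilon),$$
where $C$ depends only on $\beta$.

Asymmetry is thus the only obstacle to recovery once the target is met, for every cost in this class. The constant from our proof is independent of $d$ but exponential in a power of $\beta$.

*Proof.* The error is at most $4$, so we may assume $\chi^2\le1/32$. Since $\tau J(\pi^0)\le2$, Lemma 2 and Markov's inequality give $A(p)\le C$ and $\delta\le C/\tau$ with probability at least $0.9$. On this event, Lemma 3 gives
$$\int_0^\tau\big(\|z\|^2+\|\lambda\|^2\big)\le C,\qquad\int_0^\tau e\le\frac C\tau,\qquad\|\lambda(0)\|\le C. \tag{14}$$
The last bound follows from the first because $\lambda$ is $\beta$-Lipschitz.

Put $a=\nabla\phi(z)$, $b=\nabla\phi(\lambda)$ and $q=z-\lambda$, and define
$$S=q^\top(a-b),\qquad F=\phi(z),$$
$$V=(a-b)^\top H(a-b),\qquad Q=a^\top Ha+b^\top Hb .$$
Then $\|q\|^2/\beta\le S\le\beta\|q\|^2$ and $0\le F\le\beta/2$. By (3), the quantity $\psi=a^\top H^{\rm a}b=(a-b)^\top H^{\rm a}b$ satisfies
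$$4|\psi|\le4\chi\sqrt{VQ}\le V+4\chi^2Q. \tag{15}$$
Also, (3), the Cauchy–Schwarz inequality for $H^{\rm s}$, and $\|H\|\le1$ imply $\|Hb\|+\|H^\top a\|\le C\sqrt Q$. Hence $\|\dot z\|+\|\dot\lambda\|\le C\sqrt Q+e$.

By (11),
$$\dot q=H^{\rm s}(a-b)-H^{\rm a}(a+b)+e_z-e_\lambda ,$$
while the chain rule gives
$$\dot S=(a-b)^\top\dot q+q^\top\nabla^2\phi(z)\dot z-q^\top\nabla^2\phi(\lambda)\dot\lambda .$$
By Assumption 3, both $\nabla^2\phi(z)q$ and $\nabla^2\phi(\lambda)q$ differ from $a-b$ by at most $C\min\{\|q\|^2,\|q\|\}$. Therefore
$$\dot S=2V-4\psi+E,\qquad|E|\le CS\sqrt Q+C\sqrt S\,e. \tag{16}$$
Similarly, using (15),
$$\dot F=-\tfrac12(Q-V)-\psi+a^\top e_z\le V-\tfrac14Q+C\sqrt F\,e. \tag{17}$$

Now set
$$X=S-16\chi^2F+1/\tau,\qquad Y=S+F+1/\tau .$$
By (14), $\int_0^\tau Y\le C$ and $Y(0)\le C$. Wherever $S\ge32\chi^2F$, we have $S/2+1/\tau\le X\le Y$, and (15)–(17) give
$$\dot X\ge\tfrac12V-CX\sqrt Q-C\sqrt X\,e,$$
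$$\dot Y\le4V-\tfrac18Q+CY\sqrt Q+C\sqrt Y\,e .$$
At such times,
$$\frac d{ds}\log\frac{X^8}Y\ge4V\Big(\frac1X-\frac1Y\Big)+\frac Q{8Y}-C\sqrt Q-C\sqrt\tau\,e\ge-CY-C\sqrt\tau\,e, \tag{18}$$
where the last step completes the square in $\sqrt Q$. By (14), the right side has integral at least $-C$ over any subinterval.

We claim that $S(0)\le C(\chi^2+\tau^{-7/8})$. This is immediate if $S(0)\le32\chi^2F(0)$. Otherwise, choose a time $s_1$ as follows.

- If $S=32\chi^2F$ at some time, let $s_1$ be the first such time. There,
$$\frac{X^8}Y\le\frac{(16\chi^2F+1/\tau)^8}{F+1/\tau}\le C(\chi^{16}+\tau^{-7}).$$
- If there is no such time, choose $s_1$ with $Y(s_1)\le C/\tau$. There, $X^8/Y\le Y^7\le C\tau^{-7}$.

In both cases (18) holds on $[0,s_1]$. Integrating gives $X(0)^8\le C(\chi^{16}+\tau^{-7})$. Since $S(0)\le2X(0)$, the claim follows.

Finally, item 4 of Lemma 3 gives
$$\|\hat g-g(\bar\pi)\|\le\|q(0)\|+(1-\kappa)\|\lambda(0)\|+C/\tau .$$
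Squaring and using $\chi^2\le2\sin^2\theta$, $(1-\kappa)^2\le\sin^2\theta$ and $\tau^{-7/8}\le\epsilon$ completes the proof. ∎

## V. Coordination of ride-hailing companies

We return to the market of Section III, with $N\ge2$. Let $\bar s_m=N^{-1}\sum_is_{i,m}$, and define
$$\mathcal H_m=\frac N{N-1}\sum_i(s_{i,m}-\bar s_m)^2 .$$
When the shares sum to one, this is the normalized Herfindahl–Hirschman index of district $m$. In our market, $\mathcal H_m\le(\sum_is_{i,m})^2\le(\bar M/(\bar M+\Delta_m))^2<1$.

**Corollary 1.** Suppose that the authority knows a bound $\mathcal H<1$ on $\mathcal H_m$ that holds at equilibrium for all districts and prices. In the units (4) and with the feedback of Theorem 1, $\mathcal O(d\epsilon^{-13})$ rounds suffice to estimate the aggregate allocation at $\bar\pi$ with mean squared error at most
$$\mathcal H\,J(\bar\pi)+(1-\mathcal H)\,J(\pi^0)+\epsilon .$$

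*Proof.* By (5), $Dv$ is block diagonal across districts. With $s=(s_{i,m})_i$, block $m$ is $W_m/Z_m^2$ times
$$H=I+(\mathbf 1-2s)\mathbf 1^\top .$$
Let $w=s-\bar s_m\mathbf 1$, $b=\sqrt N\|w\|$ and $c=N+1-2\sum_is_{i,m}\ge N-1$. If $w=0$, then $H$ is symmetric positive definite. Otherwise, in the basis $(\mathbf 1/\sqrt N,\,w/\|w\|)$, it acts as
$$\begin{pmatrix}c&0\\-2b&1\end{pmatrix},$$
and it is the identity on the orthogonal complement.

Since $b^2/c\le\mathcal H_m<1$, we have $H^{\rm s}\succ0$ throughout $\mathcal X$, and compactness gives Assumption 1. Moreover, $\|K_H\|^2=b^2/(c-b^2)$, which is at most $\mathcal H/(1-\mathcal H)$ at equilibrium. Thus Theorem 1 applies with $\sin^2\theta=\mathcal H$. ∎

Identical companies have equal equilibrium shares, so $\mathcal H=0$. In that case, an authority that has met its target can recover the allocation at any price to any accuracy. If one company can dominate a district, $\mathcal H$ may be close to one and the guarantee is correspondingly weak.

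Targets also change over time. The next result, which is not specific to ride-hailing, treats a new target using only observations of the old cost.

**Corollary 2.** In the setting of Theorem 1, take $\tau=\lceil C/\epsilon\rceil$ with $\epsilon\in(0,1)$. Let a new target $\xi'$ satisfy $\xi'=Bx^*(\pi')$ for some unknown $\pi'$ with $\|\pi'-\pi^0\|\le1$. In $\mathcal O(d\epsilon^{-14})$ rounds, the leader finds $\hat\pi$ with
$$\mathbb E\|\xi'-Bx^*(\hat\pi)\|^2\le7\sqrt{\vartheta},\qquad\vartheta=\sin^2\theta+J(\pi^0)+\epsilon .$$

*Proof.* The left side is at most $4$, so assume $\vartheta\le1$. Start at $\pi_1=\pi^0$ and write $f_t=\xi'-Bx^*(\pi_t)$. Run Algorithm 1 with $\bar\pi=\pi_t$ and add $\xi'-\xi$ to its output. This gives $f_t+e_t$ with $\mathbb E\|e_t\|^2\le\vartheta$.

Let $\pi_{t+1}$ be the projection of $\pi_t-(f_t+e_t)/2$ onto the unit ball around $\pi^0$. By (6) and $\|\pi_t-\pi'\|\le2$,
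$$\|\pi_{t+1}-\pi'\|^2\le\|\pi_t-\pi'\|^2-\tfrac12\|f_t\|^2+2\|e_t\|+\tfrac12\|e_t\|^2 .$$
Summing over $\lceil1/\epsilon\rceil$ steps shows that a uniformly chosen iterate satisfies $\mathbb E\|f_t\|^2\le2\epsilon+4\sqrt\vartheta+\vartheta\le7\sqrt\vartheta$. ∎

With personalized prices, that is $B=I$, an interior equilibrium satisfies $v(x^*(\hat\pi))=-\hat\pi$. For interior $\xi'$ and sufficiently small $\vartheta$, Corollary 2 therefore also estimates the followers' marginal utilities at $\xi'$. This is the information that cost-only feedback spares them from reporting.

## VI. Conclusion

For strongly monotone games with unrestricted linear prices, we determined the worst-case accuracy with which a quadratic tracking cost reveals the aggregate response. It is governed by the asymmetry of the game and by the cost of a reference price, and it is attained up to $\epsilon$ in $d\cdot\mathrm{poly}(1/\epsilon)$ rounds. Given a price of sufficiently small cost, an upper bound of the same order in the asymmetry holds for all known smooth strongly convex tracking costs. Price caps, costs normalized by the active fleet, and the optimal dependence on $\epsilon$ remain open.
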